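# The $T^{2/3}$ Barrier for Swap Regret in Posted Pricing and First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller or bidder has low *swap regret* if, in hindsight, no rule for replacing each of its prices by another would have earned much more. We study this benchmark in repeated posted pricing and first-price auctions. Running a general-purpose algorithm on a grid of prices gives swap regret $\tilde O(T^{2/3})$ after $T$ rounds with full feedback, and $\tilde O(T^{3/4})$ when the learner sees only whether a trade took place. To our knowledge, the only lower bounds were those for external regret, $\Omega(T^{1/2})$ and $\Omega(T^{2/3})$.

We show that for posted pricing, or equivalently for a bidder with a fixed value, both upper bounds are optimal up to logarithmic factors. We then show that private values change the rate. If the bidder's value has a bounded density, an efficient algorithm achieves swap regret $\tilde O(T^{3/5})$ with full feedback. The rate $\sqrt T$ remains impossible: using the sign-preservation game from sequential calibration, we prove a lower bound of $\Omega(T^{0.563})$ for uniformly distributed values. All of our lower bounds use oblivious adversaries.

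## 1 Introduction

Swap regret compares a learner with every rule of the form "whenever you played $b$, play $\phi(b)$ instead" [FV97, BM07]. When all players of a game have small swap regret, their empirical play is close to a correlated equilibrium.

The notion has become important in the study of automated markets. Hartline, Long and Zhang [HLZ24] propose that a regulator test pricing algorithms for collusion by auditing their swap regret, which they call *calibrated regret*. In first-price auctions, small swap regret yields guarantees on the seller's revenue [IS26]. For bidders with private values, swap regret measured separately at each value leads to correlated equilibria of the Bayesian game [Fuj23]. In each case one needs to know how quickly a learner can make its swap regret small.

**Sequential bidding.** A bidder and an adversary interact for $T$ rounds. In round $t$ the bidder chooses a bid $b_t\in[0,1]$, and the adversary simultaneously chooses the highest competing bid $h_t\in[0,1]$. A bidder with value $v\in[0,1]$ earns
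$$u(v,b,h):=(v-b)\,\mathbb I[b\ge h].$$
Its swap regret is
$$\mathrm{Reg}_v:=\sup_{\phi:[0,1]\to[0,1]}\ \sum_{t=1}^T\big(u(v,\phi(b_t),h_t)-u(v,b_t,h_t)\big).\tag{1}$$
With *full feedback* the bidder observes $h_t$ after the round. With *binary feedback* it observes only $\mathbb I[b_t\ge h_t]$. The case $v=1$ is exactly posted pricing, with price $1-b_t$ and buyer valuation $1-h_t$. With *private values*, the bidder chooses a bid for every value, and (1) is averaged over a prior $\nu$.

External regret, in which $\phi$ must be constant, is well understood in these problems. Its rate is $\tilde\Theta(T^{1/2})$ with full feedback and $\tilde\Theta(T^{2/3})$ for pricing with binary feedback [KL03]; see [KSS24] for private values.

For swap regret, the standard approach restricts the bidder to $M$ evenly spaced bids, at a cost of $O(T/M)$. A finite-action algorithm then has swap regret $\tilde O(\sqrt{MT})$ with full feedback [BM07] and $\tilde O(M\sqrt T)$ with binary feedback [Sto05, Ito20, HP23]. The resulting rates are $\tilde O(T^{2/3})$ and $\tilde O(T^{3/4})$.

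This approach can be wasteful. For convex Lipschitz losses on an interval, the $\tilde O(T^{2/3})$ bound of [FKO+25] was improved to $\tilde O(\sqrt T)$ by Hu, Schneider and Wu [HSW26]. Auction utilities are not concave, but they are described by a single number per round. The known lower bounds for swap regret [BM07, Ito20, DDFG24, PR24] use much richer utility vectors.

> **Question 1.1.** What is the optimal swap regret in posted pricing and first-price auctions? Can it match the external regret, or at least improve polynomially on discretization?

**Our contributions.** Our first result settles the question for a fixed value, up to logarithmic factors, under both kinds of feedback.

**Theorem 1.2 (Posted pricing).** For $v=1$, the minimax expected swap regret is $\tilde\Theta(T^{2/3})$ with full feedback and $\tilde\Theta(T^{3/4})$ with binary feedback. The upper bounds hold against adaptive adversaries. Oblivious adversaries force $\Omega(T^{2/3}/\log^6T)$ and $\Omega(T^{3/4}/\log^6T)$, respectively.

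The adversary of Theorem 1.2 makes the bidder nearly indifferent among bids with very different winning probabilities. No distribution of competing bids can do this for many values at once. We use this fact to get below $T^{2/3}$.

**Theorem 1.3 (Upper bound for private values).** Suppose the prior $\nu$ is known and has density at most $A$. With full feedback, a polynomial-time bidder guarantees
$$\mathbb E\int \mathrm{Reg}_v\,d\nu(v)=O\big((A+\log T)\,T^{3/5}\big)$$
against every adaptive adversary.

One might hope to continue down to $\sqrt T$. Our last result rules this out, with one adversary that is hard for a whole interval of values.

**Theorem 1.4 (Lower bound for private values).** For every sufficiently large $T$ there is an oblivious adversary against which, for every $v\in[3/4,1]$, every bidder with full feedback has $\mathbb E\,\mathrm{Reg}_v=\Omega(T^{0.563})$. The implied constant does not depend on $v$, so the same bound holds for the uniform prior on $[0,1]$.

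Thus the exponent for uniform private values lies strictly between $1/2$ and $2/3$. We do not determine it within $[0.563,\,0.6]$.

The proofs use several earlier ideas. A tree of actions with randomly omitted subtrees underlies the swap regret lower bounds of [DDFG24, PR24], and Lemma 5.1 is a version of that construction. Perturbing an equal-revenue distribution goes back to [KL03], and the hidden-arm argument to [ACFS02]. The sign-preservation game is due to Qiao and Valiant [QV21]. We use the oblivious strategy for it found by Dagan et al. [DDF+25], together with their method of charging an error to the probability that it is never undone. Our algorithm solves a minimax problem for a potential function in each round, as in [LNPR22].

## 2 Preliminaries

### 2.1 Adversaries and swap rules

An *adaptive* adversary chooses $h_t$ knowing everything that happened before round $t$. An *oblivious* adversary fixes a joint distribution of $h_1,\dots,h_T$ in advance. With private values, the bidder chooses a measurable rule $b_t(\cdot)$ in each round, and $\mathrm{Reg}_v$ is computed from the bids $b_t(v)$.

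All adversaries in our lower bounds have the same form. There is a finite grid $G\subset[0,1)$ containing $0$. The adversary draws a parameter $\omega$, which determines distribution functions $H_1,\dots,H_T$ supported on $G\cup\{1\}$. Given $\omega$, the competing bids $h_t\sim H_t$ are independent. The *mean utility* of $b\in G$ is
$$U_t(b):=(v-b)H_t(b).$$
We use three elementary observations.

- **Bids may be assumed to lie in $G$.** Round each bid below $1$ down to $G$, and replace the bid $1$ by $0$. Utility does not decrease, and the original feedback can be reconstructed. Composing a swap function with this rounding shows that swap regret does not increase.
- **The horizon may be shortened.** In a round with $h_t=1$, every bid in $G$ earns zero.
- **Swap functions may be randomized.** A *swap rule* assigns to each $b\in G$ a distribution on $G$, and may depend on $\omega$ and on the entire play. Its total gain, averaged over these distributions, is at most $\mathrm{Reg}_v$. If the rule depends only on $\omega$, its expected gain can be computed from mean utilities.

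In the lower bounds, $T$ is sufficiently large and
$$\ell:=\lceil\ln^2T\rceil,\qquad \gamma:=\frac1{16\ell^2}.$$
A quantity is *negligible* if it is $O(T^{-c})$ for every constant $c$.

### 2.2 Sign preservation

In the sign-preservation game, a pointer visits cells on a line. A sign placed at the current cell survives if all later visits fall on the side that the sign specifies. We need a random pointer for which either sign has a reasonable chance of surviving.

**Lemma 2.1.** Let $d\ge k\ge1$ be integers, and put $s=\binom dk$, $n=s\,2^{d-k}$ and $\epsilon=2^{-k}$. There is a random sequence of distinct cells $x_1,\dots,x_s\in[n]$ with the following properties.

1. Given $x_1,\dots,x_i$, each of the events $\{x_j>x_i\ \forall j>i\}$ and $\{x_j<x_i\ \forall j>i\}$ has probability at least $\epsilon$.
2. For every real $y$, the sequence $(\mathbb I[x_i>y])_{i\le s}$ changes value at most $d$ times.

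The construction and the first property are [DDF+25, Lemma 7.1]. We verify the second property in Appendix A.1.

## 3 Overview of the lower bounds

Swap regret is a sum over the distinct bids used. We would like to divide time into $K$ phases, force a fresh bid in each phase, and charge regret to each such bid. The difficulty is that regret can be undone. If $b'$ has outperformed $b$ so far, the bidder can play $b$ in later rounds in which $b'$ is worse.

**Forcing fresh bids.** We associate bids with the nodes of a random tree whose leaves are the phases. A bid is good only during the phases below its node, and each child is slightly better than its parent. A node may end unexpectedly after its first child. From then on the two bids are equally bad, so the regret between them cannot be undone in expectation. This penalizes every bid except the current leaf. Monotonicity of $H_t$ limits the penalty to about $1/K$ per round.

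**Charging the leaves.** With full feedback, each leaf has a distant twin with the same mean utility. Their realized utilities differ by about $\sqrt{T/K}$ over a phase. This matches the penalty when $K\approx T^{1/3}$.

With binary feedback, each phase instead hides a better bid among $K$ candidates. Finding it takes about $K^3$ rounds, which allows $K\approx T^{1/4}$.

**Handling many values.** To be hard for an interval of values, the mean utility must be curved. It is then flat to within $\delta$ only on a window of width about $\sqrt\delta$. We repeat the tree periodically, so that the window of every value contains a copy. One window yields only a $\sqrt T$ bound, so we also move the windows according to Lemma 2.1. A bid far from the current window accumulates regret against a bid slightly closer to it. With probability at least $\epsilon$, all later windows lie on the same side, and that regret persists. The bidder must therefore follow the windows, and it pays for a new tree in each one.

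## 4 An upper bound for private values

Let $Q(z)$ be the supremum of $\nu(I)$ over closed intervals $I$ of length $z$. The following result applies to every prior.

**Theorem 4.1.** Let $M$ be an integer and $1/M\le\eta\le1/2$. Against every adaptive adversary, Algorithm 1 satisfies
$$\mathbb E\int\mathrm{Reg}_v\,d\nu(v)\le \frac{2T}{M}+\frac{(M+1)\ln(M+1)}{\eta}+2\eta\,Q(9\eta)\,T.$$

Taking $\eta=T^{-1/5}$ and $M=\lceil T^{2/5}\rceil$ proves Theorem 1.3, since $Q(9\eta)\le9A\eta$. Taking $\eta=T^{-1/3}$ and $M=\lceil T^{1/3}\rceil$ gives $O(T^{2/3}\log T)$ for every prior, including a point mass.

**Setup for Algorithm 1.** Let $\Gamma=\{0,1/M,\dots,1\}$. Write $\bar v$ for $v$ rounded down to $\Gamma$, and $\bar\nu$ for the law of $\bar v$. For $v,b,b'\in\Gamma$ put
$$r(v,b,b',h):=u(v,b',h)-u(v,b,h)\in[-1,1].$$
This quantity is unchanged if $h$ is rounded up to $\Gamma$.

> **Algorithm 1: Bidder for Theorem 4.1**
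>
> Initialize $R(v,b,b')=0$ for all $v,b,b'\in\Gamma$. In each round $t$:
>
> 1. Let $q_{v,b}$ be the distribution on $\Gamma$ proportional to $\exp(\eta R(v,b,\cdot))$, and set
> $$c(v,b,h):=\frac1\eta\ln\sum_{b'}q_{v,b}(b')\,e^{\eta r(v,b,b',h)}.$$
> 2. Find distributions $(\pi_v)_{v\in\Gamma}$ on $\Gamma$ that minimize
> $$\max_{h\in\Gamma}\ \sum_v\bar\nu(v)\sum_b\pi_v(b)\,c(v,b,h).$$
> 3. Draw $b_t(v)\sim\pi_v$ for each $v\in\Gamma$. A general value $v$ bids $b_t(\bar v)$.
> 4. Observe $h_t$. For all $v,b'\in\Gamma$, add $r(v,b_t(v),b',h_t)$ to $R(v,b_t(v),b')$.

Step 2 is a linear program of size polynomial in $M$. The analysis rests on a bound on its value.

**Lemma 4.2.** The minimum in Step 2 is at most $2\eta\,Q(9\eta)$.

*Proof.* By the minimax theorem, we may fix a distribution function $H$ for $h$ and then choose the bids. For each $v$, choose $b\in\Gamma$ maximizing $(v-b)H(b)$. For another bid $b'$, write $r=r(v,b,b',h)$ and
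$$g:=-\mathbb E\,r\ge0,\qquad D:=|H(b')-H(b)|.$$

We first bound $\mathbb E\,r^2$. Let $b_-\le b_+$ be the two bids in increasing order. Up to sign,
$$r=(v-b_+)\,\mathbb I[b_-<h\le b_+]-(b_+-b_-)\,\mathbb I[h\le b_-].$$
Taking expectations gives $(b_+-b_-)H(b_-)\le g+D$. Hence $\mathbb E\,r^2\le\mathbb E|r|\le g+2D$.

Put $\kappa=4\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$,
$$\mathbb E\,c(v,b,h)\le\max_{b'}\big(-g+\eta(g+2D)\big)\le\tfrac12\max_{b'}(\kappa D-g).\tag{2}$$

Now let $V(x):=\max_{a\in\Gamma}(x-a)H(a)$ for $x\in\mathbb R$. Bound $V(v+\kappa)$ from below using the bid $b_+$, and $V(v-\kappa)$ using $b_-$. This gives
$$\kappa D-g\le V(v+\kappa)+V(v-\kappa)-2V(v).\tag{3}$$

The function $V$ is convex with slopes in $[0,1]$. Its second derivative is therefore a nonnegative measure $V''$ of total mass at most one. The right side of (3) equals $\int(\kappa-|x-v|)_+\,V''(dx)$. Its average over $v\sim\bar\nu$ is at most
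$$\kappa\,\sup_x\bar\nu([x-\kappa,x+\kappa])\le\kappa\,Q(2\kappa+1/M)\le4\eta\,Q(9\eta).$$
Together with (2), this proves the lemma. ∎

*Proof of Theorem 4.1.* Consider the potential
$$\Phi:=\sum_{v\in\Gamma}\bar\nu(v)\sum_{b\in\Gamma}\frac1\eta\ln\sum_{b'\in\Gamma}e^{\eta R(v,b,b')}.$$
It starts at $(M+1)\ln(M+1)/\eta$. In round $t$ it increases by $\sum_v\bar\nu(v)\,c(v,b_t(v),h_t)$. By Lemma 4.2, this increase has conditional expectation at most $2\eta Q(9\eta)$. At the end,
$$\Phi\ge\sum_v\bar\nu(v)\sum_b\max_{b'}R(v,b,b').$$

It remains to account for rounding. A comparator bid above $v$ can be replaced by $0$ without loss. Any other comparator can be rounded up to $\Gamma$ at a loss of at most $1/M$ per round. Replacing $v$ by $\bar v$ changes each utility difference by at most $1/M$. Thus
$$\mathrm{Reg}_v\le\sum_b\max_{b'}R(\bar v,b,b')+2T/M,$$
and the theorem follows. ∎

## 5 Tight bounds for posted pricing

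### 5.1 Lemmas for the lower bounds

We state two lemmas that are used both here and in Section 6. Their proofs are in Appendix A.

**The random tree.** Fix $K\le T$, and draw independent fair bits $c_{j,k}$ for $1\le j\le\ell$ and $1\le k<K$. The *blocks* of level $0$ are the singletons $\{1\},\dots,\{K\}$, which we call *phases*.

To form level $j$, repeatedly take the leftmost unused block of level $j-1$, and let $k$ be its last phase. If $k<K$ and $c_{j,k}=1$, join it with the next block of level $j-1$. Otherwise it forms a block of level $j$ by itself. Each block above level $0$ thus has one or two *children*.

We name a block by its level and its first phase, so that names lie in the set of *nodes* $\mathcal A:=\{0,\dots,\ell\}\times[K]$. The node $(0,k)$ is the *leaf* of phase $k$, and $(\ell,1)$ is the *root*. A node is *active* in phase $k$ if it names a block containing $k$. For a node $a$ of level $j$, set
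$$g_k(a):=\begin{cases}2-j/\ell&\text{if $a$ is active in phase $k$,}\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal F_k$ be generated by the bits $c_{j,k'}$ with $k'<k$. It determines $g_1,\dots,g_k$.

**Lemma 5.1.** Except with negligible probability, the root is active in every phase. Moreover, there are distributions $(\psi_a)_{a\in\mathcal A}$ on $\mathcal A$, determined by the bits, for which
$$D_k(a):=\mathbb E_{a'\sim\psi_a}[g_k(a')]-g_k(a)$$
satisfies the following whenever the root is active in phase $k$:
$$\mathbb E[D_k(a)\mid\mathcal F_k]\ge\gamma\quad\text{for all }a\ne(0,k),\qquad D_k((0,k))=-\gamma.$$
For a leaf $a$, the distribution $\psi_a$ puts mass $\gamma$ on the root and the rest on $a$.

In each application, the distribution of the competing bids through phase $k$ depends on the tree only through $\mathcal F_k$. A bid made in phase $k$ is therefore independent of the remaining bits given $\mathcal F_k$. So the lemma applies to the bid actually played.

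The second lemma shows that a swap rule can profit from the fluctuations in a phase, in proportion to how often the bid is used in that phase.

**Lemma 5.2.** Condition on $\omega$. Fix a bid $b$, a function $\xi:[0,1]\to[-1,1]$, and a set $I$ of $L$ rounds on which $H_t$ is the same. Put $\mu_t=\mathbb E\,\xi(h_t)$, and let $\sigma^2$ be the variance of $\xi(h_t)$ for $t\in I$. If $L\sigma^2\ge1$, there is a function $Z\in[0,1]$ of $(h_t)_{t\in I}$ such that, for every bidder,
$$\mathbb E\Big[Z\sum_{t\le T:\,b_t=b}(\xi(h_t)-\mu_t)\Big]\ge\frac{\sigma}{\ell\sqrt L}\,\mathbb E\big|\{t\in I:b_t=b\}\big|-8T^2e^{-\ell/4}.$$

The last term is negligible, even after summing over $T$ different bids.

### 5.2 Proof of Theorem 1.2

**Upper bounds.** The full-feedback bound follows from Theorem 4.1. For binary feedback we use a known result: with $M$ arms and rewards in $[0,1]$, there is a bandit algorithm with expected swap regret $O(M\sqrt{T\log(MT)})$ against adaptive adversaries [HP23]. Run it on a uniform grid of $M=\lceil T^{1/4}\rceil+1$ bids. Rounding comparators upward costs $O(T/M)$, so the total is $O(T^{3/4}\sqrt{\log T})$.

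**Setup for the lower bounds.** We use $K$ phases of $L=\lfloor T/K\rfloor$ rounds each, with $K$ chosen below. Put
$$N:=K(\ell+2),\qquad\Delta:=\frac1{24N},\qquad G:=\Big\{\frac j{2N}:0\le j<N\Big\}.$$
Identify the lowest $K(\ell+1)$ grid points with $\mathcal A$, placing the leaves first. Call the highest $K$ grid points the *spares* $z_1,\dots,z_K$. Below we extend $g_k$ to the spares, with values in $[0,3]$.

In phase $k$, let
$$H_t(b):=\frac{1/4+\Delta g_k(b)}{1-b}\qquad(b\in G),\tag{4}$$
and put the remaining probability at $1$. These values lie in $[1/4,3/4]$. They are nondecreasing, because consecutive grid points $b<b'$ satisfy
$$\frac{1-b}{1-b'}\ge1+\frac1{2N}=1+12\Delta.$$
Hence (4) defines a distribution, and $U_t(b)=1/4+\Delta g_k(b)$.

**Case 1: full feedback.** Take $K=\lfloor T^{1/3}\rfloor$. Set $g_k(z_k)=2$, and $g_k(z_j)=0$ for $j\ne k$. The leaf $(0,k)$ and the spare $z_k$ then have equal mean utility in every round. We call them the *twins* of phase $k$.

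Let $b$ be either twin, let $b'$ be the other, and put $\xi(h)=u(1,b',h)-u(1,b,h)$. Then $\mu_t=0$ for all $t$. The two bids are $o(1)$ and $1/2-o(1)$. By (4), $\xi(h_t)=0$ with probability $1/2+o(1)$, and $|\xi(h_t)|\ge1/2$ with probability at least $1/4-o(1)$. Therefore $\sigma\ge1/6$. Apply Lemma 5.2 to phase $k$, and call the resulting weight $Z_b$.

Use the following swap rule. A twin $b$ sends mass $\gamma$ to the root and mass $Z_b/2$ to its partner, and keeps the rest. Every other node $a$ uses $\psi_a$.

Up to negligible errors, the expected gains are as follows.

- A play of a non-leaf node gains at least $\gamma\Delta$, by Lemma 5.1.
- A play of a twin outside its own phase gains $\gamma\Delta$ from the root.
- A play of a twin in its own phase gains at least $-\gamma\Delta+1/(12\ell\sqrt L)$, by Lemma 5.2.

The last quantity also exceeds $\gamma\Delta$, since $\sqrt L=(1+o(1))K$ and $\gamma\Delta=\Theta(1/(K\ell^3))$. Consequently,
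$$\mathbb E\,\mathrm{Reg}_1\ge\gamma\Delta KL-o(1)=\Omega(T^{2/3}/\ell^3).$$

**Case 2: binary feedback.** Take $K=\lfloor T^{1/4}\rfloor$. Draw independent uniform indices $J_1,\dots,J_K\in[K]$. Set $g_k(z_{J_k})=3$, and set $g_k=0$ on the other spares. Let $W$ count the rounds in which the bidder plays the spare $z_{J_k}$ of the current phase $k$.

We first show that $\mathbb E\,W=o(KL)$. Fix $k$, and condition on the tree, the bidder's private randomness and the earlier phases. Let $P_j$ be the law of the feedback in phase $k$ when $J_k=j$. Let $P_0$ be its law when $g_k$ vanishes on all spares. Let $n_j$ count the plays of $z_j$ in this phase.

Under $P_0$ and $P_j$, the winning probabilities differ only at $z_j$. There they differ by at most $6\Delta$ and lie in $[1/4,3/4]$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\,\|\,P_j)\le192\,\Delta^2\,\mathbb E_0n_j.$$
By Pinsker's inequality, concavity of the square root, and $\sum_jn_j\le L$,
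$$\frac1K\sum_j\mathbb E_jn_j\le\frac LK+L\sqrt{\frac{96\Delta^2L}{K}}=O(L/\ell).$$
Summing over the phases proves the claim.

Now use this swap rule. The leaf $(0,k)$ sends mass $\gamma$ to the root and mass $1/2$ to $z_{J_k}$. Each spare sends mass $\gamma$ to the root. Both keep their remaining mass, and every other node $a$ uses $\psi_a$. The rule depends only on $\omega$, so we may use mean utilities.

When the root is active, the expected gains in units of $\Delta$ are as follows.

- A non-leaf node gains at least $\gamma$.
- A leaf gains $1/2-\gamma\ge\gamma$ in its own phase, and at least $\gamma$ in every other phase.
- A spare gains $\gamma$, unless it is the current $z_{J_k}$, in which case it gains $-2\gamma$.

Hence
$$\mathbb E\,\mathrm{Reg}_1\ge\gamma\Delta\,(KL-3\,\mathbb E\,W)-o(1)=\Omega(T^{3/4}/\ell^3).\qquad∎$$

## 6 An oblivious lower bound for private values

### 6.1 Setup for the proof of Theorem 1.4

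For an integer $m$, apply Lemma 2.1 with $d=3m$ and $k=2m$. Thus
$$s=\binom{3m}{m},\qquad n=2^ms,\qquad\epsilon=4^{-m}.$$
Define
$$K:=\frac{n\ell^2}{\sqrt\epsilon},\quad N:=K(\ell+1),\quad\delta:=\frac1{\ell^3N^2},\quad w:=N\delta,\quad L:=\Big\lfloor\frac{N^3}{\ell}\Big\rfloor,\quad T_0:=sKL.$$
Choose the largest $m$ for which $T_0\le T$. Then $m=\Theta(\log T)$. The definitions give
$$\delta\le\frac{\epsilon}{n^2\ell^9},\qquad w\le\frac1{n\ell^6},\qquad w^2=\frac\delta{\ell^3},\qquad L\le\frac{w}{\delta^2\ell^4}.\tag{5}$$

Let $G=\{0,\delta,\dots,1-\delta\}$. Identify the $N$ nodes of $\mathcal A$ with the residues modulo $N$, and give the bid $j\delta$ the node $j\bmod N$. Every function on $\mathcal A$ then becomes a function on $G$ with period $w$.

> **Algorithm 2: Adversary for Theorem 1.4**
>
> 1. Draw $x_1,\dots,x_s$ as in Lemma 2.1, and put $\theta_i=x_i/(4n)$.
> 2. Divide the first $T_0$ rounds into $s$ *epochs*, each consisting of $K$ phases of $L$ rounds.
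> 3. For each epoch $i$, draw an independent tree as in Section 5.1, with functions $g^i_k$ and distributions $\psi^i_a$.
> 4. In phase $k$ of epoch $i$, use
> $$H_t(b):=\frac{b+\theta_i}{2}+\frac\delta8\,g^i_k(b)\qquad(b\in G),$$
> with the remaining probability at $1$.

Since $0\le g^i_k\le2$ and $\theta_i\le1/4$, each $H_t$ is increasing on $G$ and takes values in $[0,1]$. The adversary does not depend on $v$.

Fix $v\in[3/4,1]$ and a bidder. Define the *slope* at $b$ in epoch $i$ by
$$\tau_i(b):=\frac{v-\theta_i}{2}-b.$$
For a round $t$ in phase $k$ of epoch $i$, and for $b,b'\in G$, direct calculation gives
$$U_t(b')-U_t(b)=\tau_i(b)(b'-b)-\frac{(b'-b)^2}{2}+\frac\delta8\Big((v-b')g^i_k(b')-(v-b)g^i_k(b)\Big).\tag{6}$$

Call $b$ *near* in epoch $i$ if $|\tau_i(b)|<1/(16n)$, and *far* otherwise. The slopes at $b$ in different epochs differ by at least $1/(8n)$, so each bid is near in at most one epoch. A bid that is near in some epoch satisfies $b\in[1/5,3/5]$ and $v-b\ge1/4$. Let $F$ be the number of rounds among the first $T_0$ in which the bid played is far.

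The theorem follows from two lemmas. The first says that a bidder with small regret rarely plays far bids. The second says that near bids are costly.

**Lemma 6.1.** If $\mathbb E\,\mathrm{Reg}_v\le\delta T_0$, then $\mathbb E\,F=O(T_0/\ell^3)$.

**Lemma 6.2.** Every bidder satisfies
$$\mathbb E\,\mathrm{Reg}_v\ge\frac{\delta}{1000\,\ell^2}\,(T_0-\mathbb E\,F)-\delta\,\mathbb E\,F-o(1).$$

*Proof of Theorem 1.4.* Either $\mathbb E\,\mathrm{Reg}_v>\delta T_0$, or the two lemmas apply together. In both cases $\mathbb E\,\mathrm{Reg}_v=\Omega(\delta T_0/\ell^2)$.

Up to factors polylogarithmic in $T$, Stirling's formula gives $s=(27/4)^m$ and $N=27^m$. To the same accuracy,
$$T_0=(3^{15}/4)^m,\qquad\delta T_0=(3^9/4)^m.$$
Increasing $m$ by one multiplies $T_0$ by a bounded factor, so $T_0=\Theta(T)$. The regret is therefore $\tilde\Omega(T^\beta)$, where
$$\beta=\frac{9\ln3-\ln4}{15\ln3-\ln4}=0.5632\ldots>0.563.\qquad∎$$

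### 6.2 Proof of Lemma 6.1

By (5), we can choose a multiple $f$ of $w$ with
$$\frac1{2n\ell^4}\le f\le\frac1{n\ell^4}.$$
Periodicity gives $g^i_k(b\pm f)=g^i_k(b)$. So for $\alpha\in\{+1,-1\}$ and $b,b+\alpha f\in G$, equation (6) implies, throughout epoch $i$,
$$U_t(b+\alpha f)-U_t(b)\ge\alpha f\,\tau_i(b)-f^2.\tag{7}$$

Fix $b\in G$. Let $n_b$ be the number of times it is played in the first $T_0$ rounds, and put
$$R_b:=\max_{b'\in G}\sum_{t:\,b_t=b}\big(u(v,b',h_t)-u(v,b,h_t)\big).$$
Then $R_b\ge0$ and $\sum_bR_b\le\mathrm{Reg}_v$.

Let $Y_i^\alpha$ be the realized gain from replacing $b$ by $b+\alpha f$ in the first $i$ epochs. Set $\alpha_i=+1$ if $\tau_i(b)\ge0$, and $\alpha_i=-1$ otherwise. In the first case $b\le1/2$, and in the second $b>1/4$, so $b+\alpha_if\in G$. Define
$$Y^*:=\max\big\{0,\ \max_iY_i^{\alpha_i}\big\}\le T.$$

**Step 1: large intermediate regret may persist.** Fix $y>0$. Let $E_i$ be the event that $i$ is the first epoch with $Y_i^{\alpha_i}>y$. Let $S_i$ be the event that all later cells are smaller than $x_i$ if $\alpha_i=+1$, and larger than $x_i$ if $\alpha_i=-1$.

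Given $x_1,\dots,x_i$, the play through epoch $i$ is independent of the later cells. Lemma 2.1 therefore gives $\Pr[E_i\cap S_i]\ge\epsilon\Pr[E_i]$.

On $S_i$, every later epoch $j$ has $\alpha_i\tau_j(b)\ge1/(8n)\ge f$. Condition on $\omega$ and on the play through epoch $i$, which together determine $E_i\cap S_i$. On this event, (7) shows that $Y_s^{\alpha_i}-Y_i^{\alpha_i}$ has nonnegative conditional expectation. The events $E_i$ are disjoint, so
$$\mathbb E\,R_b\ge\sum_i\mathbb E\big[Y_s^{\alpha_i}\,\mathbb I[E_i\cap S_i]\big]\ge\epsilon\,y\Pr[Y^*>y].$$
Integrating this tail bound over $y\in[1/T,T]$ gives
$$\mathbb E\,Y^*\le\frac1T+\frac{2\ln T}{\epsilon}\,\mathbb E\,R_b.\tag{8}$$

**Step 2: far plays create large intermediate regret.** Condition on $\omega$. By the second part of Lemma 2.1, the sequence $(\alpha_i)$ consists of $p\le d+1$ maximal constant runs. Let $e_r$ be the last epoch of run $r$, and let $a_r$ be its sign. Put $e_0=0$ and $Y_0^\alpha=0$, and define
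$$X:=\sum_{r=1}^p\big(Y^{a_r}_{e_r}-Y^{a_r}_{e_{r-1}}\big).$$
Write $i(t)$ for the epoch containing round $t$. By (7),
$$\mathbb E\,X\ge f\,\mathbb E\sum_{t\le T_0:\,b_t=b}|\tau_{i(t)}(b)|-f^2\,\mathbb E\,n_b.$$

Since $a_{r+1}=-a_r$, we also have
$$X=\sum_{r\le p}Y^{a_r}_{e_r}+\sum_{r<p}Y^{a_r}_{e_r}-\sum_{r<p}\big(Y^{+1}_{e_r}+Y^{-1}_{e_r}\big).$$
The first two sums total at most $(2d+1)Y^*$. In the last sum, the slope terms of (7) cancel, so each summand has expectation at least $-2f^2\,\mathbb E\,n_b$. Combining the two bounds and averaging over $\omega$ gives
$$f\,\mathbb E\sum_{t\le T_0:\,b_t=b}|\tau_{i(t)}(b)|\le(2d+1)\big(\mathbb E\,Y^*+f^2\,\mathbb E\,n_b\big).\tag{9}$$

**Wrapping up.** Sum (8) and (9) over the $1/\delta\le T$ grid points. Each far play has slope at least $1/(16n)$ in absolute value. Using $\mathbb E\,\mathrm{Reg}_v\le\delta T_0$, we obtain
$$\mathbb E\,F\le16n(2d+1)\Big(fT_0+\frac{1+2\delta T_0\ln T/\epsilon}{f}\Big).$$
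Both $d$ and $\ln T$ are $O(\sqrt\ell)$, and $\delta T_0\ge1$. By (5) and the choice of $f$, the first term contributes $O(T_0/\ell^{7/2})$. The second contributes $O(n^2\ell^5\delta T_0/\epsilon)=O(T_0/\ell^4)$. ∎

### 6.3 Proof of Lemma 6.2

Condition on $x_1,\dots,x_s$, which are independent of the trees. We construct a swap rule whose displacements have mean zero. The slope term in (6) then vanishes in every epoch, so far plays can undo very little of the gain.

**The swap rule.** A bid that is never near is left unchanged. Suppose $b$ is near in epoch $i$ and has node $a$. Draw $a'\sim\psi^i_a$. If $a'=a$, stay at $b$. Otherwise move to one of the two bids with node $a'$ in $(b-w,b+w)$, with probabilities that make the mean equal to $b$.

If $a$ is the leaf $(0,k)$, we modify this rule. Put
$$\xi(h):=\tfrac12u(v,b-w,h)+\tfrac12u(v,b+w,h)-u(v,b,h).$$
This function equals $-(v-b+w)/2$ on $(b-w,b]$, equals $(v-b-w)/2$ on $(b,b+w]$, and is zero elsewhere. By periodicity, each of the two intervals has probability $w/2$ in every round $t\le T_0$. Thus $\xi(h_t)$ has mean $-w^2/2$ and second moment at least $w/64$. Its variance satisfies $\sigma^2\ge w/100$, and
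$$L\sigma^2\ge\frac{N^2}{200\,\ell^4}\ge1.$$
Let $Z_b$ be the weight given by Lemma 5.2 for phase $k$ of epoch $i$. From the mass that stays at $b$, move $Z_b/4$ to each of $b-w$ and $b+w$.

**Gain in mean utility.** Conditional on the node of the new bid, the rule has mean $b$, and it moves by at most $w$. By (6), a play of $b$ in phase $k'$ of epoch $i'$ gains mean utility at least
$$-\frac{w^2}{2}+\frac\delta8\,(v-b)\Big(\mathbb E_{a'\sim\psi^i_a}\big[g^{i'}_{k'}(a')\big]-g^{i'}_{k'}(a)\Big).\tag{10}$$
This is always at least $-\delta$, which covers the far plays.

Suppose $i'=i$ and $a$ is not the current leaf. Outside the negligible event that a root becomes inactive, Lemma 5.1 and (5) bound the conditional expectation of (10) from below by
$$\frac{\delta\gamma}{32}-\frac{\delta}{2\ell^3}\ge\frac{\delta}{1000\,\ell^2}.$$

**Gain from fluctuations.** The only parts of the rule that depend on the realized competing bids are the weights $Z_b$. Hence the expected difference between realized gain and mean gain is
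$$\sum_b\mathbb E\Big[\frac{Z_b}{2}\sum_{t:\,b_t=b}(\xi(h_t)-\mu_t)\Big],$$
where the sum runs over the bids that are near in some epoch and whose node is a leaf, each with its own $\xi$ and $\mu_t$.

By Lemma 5.2 and (5), up to a negligible error this contributes at least
$$\frac{\sigma}{2\ell\sqrt L}\ge\frac{\delta\ell}{20}$$
for each near play whose node is the current leaf. Together with (10), such a play gains at least $\delta\ell/20-\delta\ge\delta$.

Up to negligible errors, every near play therefore contributes at least $\delta/(1000\ell^2)$ in expectation, and every far play contributes at least $-\delta$. Summing over the rounds proves the lemma. ∎

## A Deferred proofs

### A.1 Proof of the second part of Lemma 2.1

We recall the construction of [DDF+25]. The cells are the strings in $\{-1,0,1\}^d$ with exactly $k$ zeros, in lexicographic order. The steps are the strings $a\in\{0,1\}^d$ with exactly $k$ zeros, also in lexicographic order. Each binary prefix $p$ receives an independent uniform sign $\zeta_p$. At step $a$, the pointer visits the cell whose $j$th coordinate is $a_j\,\zeta_{a_1\cdots a_{j-1}}$.

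The claim is trivial unless $1\le y<n$. Let $z$ be the string of cell $\lfloor y\rfloor$, and let $|z|$ be its coordinatewise absolute value. Group the steps by the first coordinate $j$ at which $a$ differs from $|z|$, with one further group for $a=|z|$.

All steps in group $j$ share their first $j$ coordinates, and the group contains every step with that prefix. It is therefore an interval of time. The cells visited in this group also share their first $j$ coordinates, and this prefix differs from that of $z$. So these cells all lie on the same side of $z$. There are at most $d+1$ groups, which allows at most $d$ changes. ∎

### A.2 Proof of Lemma 5.1

**The root.** Condition on the blocks of level $j-1$, and consider a boundary between two of them. It disappears at level $j$ if its own bit is $1$ and the preceding boundary, if there is one, has bit $0$. This has probability at least $1/4$. So the probability that any boundary survives to level $\ell$ is at most $K(3/4)^\ell$, which is negligible.

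**The distributions.** Each $\psi_a$ sends mass $\gamma$ to the root. If $a$ names a block with exactly one child, it also sends mass $1/2$ to that child. If $a$ names a block with two children, it instead sends mass $1/(8\ell)$ to the second child. The remaining mass stays at $a$.

Suppose the root is active in phase $k$, so that its value is $1$. The current leaf has value $2$, and hence $D_k((0,k))=-\gamma$. If $a$ is inactive, then so are any children it has, and $D_k(a)=\gamma$.

It remains to treat an active node $a$ of level $j\ge1$. The mass sent to the root contributes at least $-\gamma$. We show that the mass sent to a child contributes at least $2\gamma$ in conditional expectation. Which of the following cases holds is determined by $\mathcal F_k$.

**Case 1: phase $k$ lies in the second child.** That child's value exceeds $g_k(a)$ by $1/\ell$. The contribution is $1/(8\ell^2)=2\gamma$.

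**Case 2: phase $k$ lies in the first child.** This child ends at some phase $k'\ge k$, determined by the bits of levels below $j$. A second child exists only if $k'<K$ and $c_{j,k'}=1$. Given $\mathcal F_k$, this has probability at most $1/2$.

With no second child, the contribution is $1/(2\ell)$. With a second child, it is at least $-2/(8\ell)$. The conditional expectation is therefore at least
$$\frac12\cdot\frac1{2\ell}-\frac12\cdot\frac1{4\ell}=\frac1{8\ell}\ge2\gamma.\qquad∎$$

### A.3 Proof of Lemma 5.2

Put $X_t=\xi(h_t)-\mu_t$, so that $|X_t|\le2$. Define
$$\lambda:=\frac1{\ell\sigma\sqrt L},\qquad Z':=\frac12+\lambda\sum_{r\in I}X_r.$$
Given $\omega$, each $X_t$ has mean zero and is independent of the earlier rounds and of $b_t$. For $r\ne t$, conditioning on everything that precedes the later of the two draws gives
$$\mathbb E\big[\mathbb I[b_t=b]\,X_tX_r\big]=0.$$
For $r=t\in I$, this expectation is $\sigma^2\Pr[b_t=b]$. Hence
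$$\mathbb E\Big[Z'\sum_{t:\,b_t=b}X_t\Big]=\lambda\sigma^2\,\mathbb E\big|\{t\in I:b_t=b\}\big|,$$
and $\lambda\sigma^2=\sigma/(\ell\sqrt L)$.

Let $Z$ be $Z'$ clipped to $[0,1]$. By Bernstein's inequality, using $L\sigma^2\ge1$ and $\ell\ge6$,
$$\Pr[Z\ne Z']\le2\exp\Big(-\frac{\ell^2L\sigma^2/4}{2L\sigma^2+\frac23\ell\sigma\sqrt L}\Big)\le2e^{-\ell/4}.$$
Both $|Z-Z'|$ and $\big|\sum_{t:\,b_t=b}X_t\big|$ are at most $2T$. Clipping therefore changes the expectation by at most $8T^2e^{-\ell/4}$. ∎
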